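# Efficient Equipment Replacement under Technological Change: A Proof without Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the nonstationary infinite horizon equipment replacement model of Schochetman and Smith, which has finitely many technologies per period, uniformly bounded equipment lives and nonnegative period costs. Their main theorem states that efficient schedules exist and, under growth conditions on the data, are average optimal and overtaking optimal. We give a short, self-contained proof. Both optimality conclusions come from one inequality, obtained by comparing an efficient schedule with a competitor at the efficient schedule's next purchase. The argument also weakens the hypotheses. If the optimal average cost is finite, efficient schedules are average optimal whenever discounted salvage values in period $j$ are $o(j)$, with no growth condition on purchase prices or operating costs. An example shows that $O(j)$ does not suffice.

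**Key Words:** equipment replacement, efficient schedule, average and overtaking optimality, regeneration point

**AMS Classifications (2020):** Primary 90C39, Secondary 90B25

## 1 Introduction and Background

We are concerned with scheduling the replacement of a machine over an infinite horizon when technologies and costs vary with time. Every schedule may have infinite total cost, so other criteria are needed. One is efficiency, called finite optimality by Halkin [2], which asks that a schedule reach each of its states as cheaply as possible. Schochetman and Smith [7, Theorem 2] proved that efficient schedules exist. They also showed that these schedules are average optimal if the optimal average cost is finite and the discounted data grow sublinearly, and overtaking optimal if the discounted data tend to zero.

Their proof is the only earlier one known to us. It constructs a schedule that steers one state to another in bounded time, and then estimates the cost of the transition to obtain two cost-reachability properties. It finishes by appealing to general results on reachability and on the existence of efficient solutions, developed in [4, 5, 6]. A stochastic version of that approach appears in [9].

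In this paper, we replace that chain by one comparison. When an efficient schedule buys a machine, any competitor can buy the same machine and land in the same state. The purchase price and operating cost cancel. Up to that moment, therefore, the efficient schedule has cost no more than the competitor, apart from one difference of salvage values. Purchases are never far apart, and both optimality conclusions follow. No transition cost has to be estimated, and no outside result is used.

The ingredients are classical. Splicing schedules at a common state is Bellman's principle of optimality, and the existence argument is that of König's lemma [3], an elementary form of the compactness used in [4, 6]. Treating purchase dates as regeneration points is familiar from lot sizing [10] and replacement [1, 8], and the reachability proof in [7] also joins a schedule at a purchase. Our contribution is to apply efficiency at the next purchase and cancel, which makes reachability unnecessary. The resulting proof covers problems in which cost reachability fails.

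Section 2 describes the model, and section 3 defines the criteria. Section 4 proves the main theorem, together with the reachability theorem of [7], and ends with two examples.

## 2 The Mathematical Model

In period $j=1,2,\ldots$, a schedule $x$ makes a decision $x_j\in\{0,1,\ldots,m_j\}$, where $1\le m_j<\infty$. Decision $0$ keeps the current machine, and decision $k>0$ replaces it by a new one of type $k$. The initial machine is regarded as a type 1 machine bought in period 0. The state $s_j(x)$ records the type and age of the machine after period $j$. Thus $s_0(x)=(1,1)$ and, if $s_{j-1}(x)=(k,h)$,

$$
s_j(x)=\begin{cases}(x_j,1), & x_j>0,\\ (k,h+1), & x_j=0.\end{cases}
$$

A type $k$ machine bought in period $i$ has life $\ell_i(k)\ge 1$, and all lives are at most some integer $R$. Replacing is always allowed. Keeping a machine in state $(k,h)$ for period $j$ is allowed exactly when $h<\ell_{j-h}(k)$. Let $X$ be the set of feasible schedules, i.e., those whose decisions are all allowed. It contains $(1,1,\ldots)$. (The convention of [7, Lemma 1] adds one to each life, which affects only the value of $R$.)

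Call $n\ge0$ an *epoch* of $x$ if $x_{n+1}>0$. For a given $x\in X$, write $N'$ for the first epoch of $x$ at or after $N$. No machine can be kept through $R$ further periods, so

$$
N\le N'<N+R. \tag{1}
$$

Let $p_j$, $\omega_j$ and $v_j$ give the purchase prices, operating costs and salvage values in period $j$. If $s_{j-1}(x)=(k,h)$, the cost of that period is

$$
c_j(x)=\begin{cases}p_j(x_j)+\omega_j(x_j,0)-v_j(k,h), & x_j>0,\\ \omega_j(k,h+1), & x_j=0.\end{cases}
$$

As in [7], period costs are taken to be nonnegative (see also the remark after Theorem 2). Fix a discount factor $0<\alpha\le1$, which we suppress from the notation, and put

$$
C_N(x)=\sum_{j=1}^N\alpha^{j-1}c_j(x),\qquad C(x)=\lim_N C_N(x),\qquad A(x)=\limsup_N \frac{C_N(x)}{N},
$$

with $A^*=\inf_{x\in X}A(x)$. Let $\|\cdot\|$ denote the largest absolute value of a function; for nonnegative data this is the maximum used in [7]. Then

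$$
b_j=\alpha^{j-1}\big(\|p_j\|+\|\omega_j\|+\|v_j\|\big)
$$

bounds every discounted cost in period $j$. The growth hypotheses of [7] say exactly that $b_j/j\to0$ for average optimality, and that $b_j\to0$ for overtaking optimality.

Finally, write $y|_nx=(y_1,\ldots,y_n,x_{n+1},x_{n+2},\ldots)$.

**Lemma 1** *Let $x,y\in X$. If $s_n(y)=s_n(x)$, or if $n$ is an epoch of $x$, then $z=y|_nx$ is feasible and $s_N(z)=s_N(x)$ for all $N>n$.*

**Proof** The first $n$ decisions of $z$ are those of $y$, so they are allowed. In either case, the decision $x_{n+1}$ is allowed in state $s_n(y)$ and leads to $s_{n+1}(x)$. From there on, $z$ and $x$ have the same states and decisions. QED

## 3 Optimality Criteria and Reachability Conditions

A schedule $x\in X$ is

- **strongly optimal** if $C(x)<\infty$ and $C(x)\le C(y)$ for all $y\in X$;
- **overtaking optimal** if $\liminf_N[C_N(y)-C_N(x)]\ge0$ for all $y\in X$;
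- **weakly overtaking optimal** if $\limsup_N[C_N(y)-C_N(x)]\ge0$ for all $y\in X$;
- **efficient** if, for every $n\ge1$, it is *efficient at $n$*, meaning that $C_n(x)\le C_n(y)$ for all $y\in X$ with $s_n(y)=s_n(x)$;
- **average optimal** if $A(x)=A^*<\infty$.

The corresponding sets are denoted by $X^s$, $X^o$, $X^w$, $X^e$ and $X^a$.

The following conditions from [7] play no part in the proof of the main theorem. Say that $z\in X$ *joins $y$ at $K$ to $x$ at $N$* if $0\le K\le N$, $s_K(z)=s_K(y)$ and $s_N(z)=s_N(x)$. The *cost of the join* is $C_N(z)-C_K(z)$.

- **Bounded Time Reachability (BTR):** for all $x,y\in X$ and $K\ge1$, some schedule joins $y$ at $K$ to $x$ at some $N$, with $N-K$ bounded independently of $x,y,K$.
- **Average Cost Reachability (ACR):** for all $x,y\in X$, $\epsilon>0$ and sufficiently large $N$, some schedule joins $y$ at some $K$ to $x$ at $N$ at cost less than $N\epsilon$.
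- **Total Cost Reachability (TCR):** the same holds with $\epsilon$ in place of $N\epsilon$.

## 4 Replacement Epochs and Optimality

For completeness, we first recover [7, Theorem 1].

**Theorem 1** *Property (BTR) always holds. Property (ACR) holds if $b_j/j\to0$, and property (TCR) holds if $b_j\to0$.*

**Proof** Let $K'$ be the first epoch of $x$ at or after $K$. By (1) and Lemma 1, $y|_{K'}x$ joins $y$ at $K$ to $x$ at $K+R$. With $K=N-R$, the cost is at most $b_{N-R+1}+\cdots+b_N$, which is $o(N)$ or $o(1)$ under the respective hypotheses. QED

Since $b_j$ is largest when $\alpha=1$, either hypothesis for $\alpha=1$ implies the same hypothesis for all $0<\alpha\le1$.

We now come to the main theorem. It contains [7, Theorem 2], and part (ii) has a weaker hypothesis.

**Theorem 2** *The following hold in the model of section 2.*

*(i) Efficient schedules exist, and $X^s\subseteq X^o\subseteq X^w\subseteq X^e$.*

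*(ii) If $A^*<\infty$ and $\alpha^{j-1}\|v_j\|/j\to0$, then*
$$X^s\subseteq X^o\subseteq X^w\subseteq X^e\subseteq X^a.$$

*(iii) If $b_j\to0$, then*
$$X^s\subseteq X^o=X^w=X^e\subseteq X^a.$$

**Proof** (i) If $x\in X^s$, then $C_N(y)-C_N(x)\to C(y)-C(x)\ge0$ for each $y\in X$. Hence $X^s\subseteq X^o$, and clearly $X^o\subseteq X^w$.

Suppose $x\in X$ is not efficient at $n$, so that some $y\in X$ reaches $s_n(x)$ for $\delta>0$ less. By Lemma 1, $y|_nx$ is feasible and

$$
C_N(y|_nx)=C_N(x)-\delta,\qquad \forall N\ge n.
$$

Thus $x\notin X^w$, which proves $X^w\subseteq X^e$. The same identity shows that a minimizer $x^N$ of $C_N$ over $X$ is efficient at every $n\le N$. Such minimizers exist because $C_N$ takes finitely many values.

Choose a first decision $x_1$ shared by infinitely many of the $x^N$, then a second decision $x_2$ shared by infinitely many of those, and so on. For each $n$, the resulting schedule $x$ agrees through period $n$ with some $x^N$ having $N\ge n$. So $x$ is feasible and efficient at every $n$.

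For the remaining parts, let $x\in X^e$ and $y\in X$, and let $n$ be an epoch of $x$. By Lemma 1 and efficiency, $C_{n+1}(x)\le C_{n+1}(y|_nx)$. These two schedules buy and operate the same machine in period $n+1$. Cancelling those costs leaves

$$
C_n(x)-\alpha^n v_{n+1}(s_n(x))\le C_n(y)-\alpha^n v_{n+1}(s_n(y)).
$$

Take $n=N'$. Since $C_N(x)\le C_{N'}(x)$, we obtain

$$
C_N(x)\le C_{N'}(y)+2\alpha^{N'}\|v_{N'+1}\|,\qquad\forall N\ge1. \tag{2}
$$

(ii) Divide (2) by $N$. By (1), $N'/N\to1$, so the salvage term tends to zero and

$$
A(x)\le\limsup_N \frac{C_{N'}(y)}{N'}\le A(y).
$$

As $y$ is arbitrary, $A(x)=A^*<\infty$, i.e., $x\in X^a$.

(iii) By (1), $C_{N'}(y)-C_N(y)\le b_{N+1}+\cdots+b_{N+R}\to0$. The salvage term in (2) also tends to zero. Hence $C_N(x)\le C_N(y)+o(1)$, so $x\in X^o$, and (i) gives $X^o=X^w=X^e$. Finally, $b_j\to0$ makes every average cost zero, so $X^a=X$. QED

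**Remark.** Under the original growth hypotheses of [7], the sign of the costs is immaterial, provided the limits $C(\cdot)$ exist so that $X^s$ is defined. The only other use of nonnegativity was the inequality $C_N(x)\le C_{N'}(x)$. Without it, the right side of (2) gains at most $b_{N+1}+\cdots+b_{N+R}$. This is $o(N)$ if $b_j/j\to0$, and $o(1)$ if $b_j\to0$.

We close with two examples, both with $\alpha=1$ and zero operating costs. The first shows that part (ii) cannot be obtained through cost reachability.

**Example 1** Take two types, all lives equal to 1, and no salvage. Let $p_j(k)=kj$ when $j$ is a power of 2, and $p_j(k)=0$ otherwise. The schedule $x=(1,1,\ldots)$ has $C_N(x)<2N$, so $A^*\le2$ and Theorem 2(ii) applies.

Now let $y=(2,2,\ldots)$. Since $s_N(x)\ne s_N(y)$, a join from $y$ at $K$ to $x$ at $N$ must have $K<N$. When $N$ is a power of 2, it therefore costs at least $N$. Thus (ACR) fails.

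The second example shows that the salvage condition in part (ii) cannot be relaxed from $o(j)$ to $O(j)$.

**Example 2** Take one type and all lives equal to 2. For even $j$, let $p_j(1)=j$ and $v_j(1,2)=j-2$. Let all other prices and salvage values be zero. Period costs are nonnegative, and $\|v_j\|\le j$. Replacing in exactly the odd periods costs nothing, so $A^*=0$. The schedule $x$ that replaces in exactly the even periods has $C_N(x)=2\lfloor N/2\rfloor$, so $A(x)=1$.

Nevertheless, $x$ is efficient. To see this, we show by induction that any $z\in X$ that buys in an even period $j$ has $C_j(z)\ge j$. If $z$ receives no salvage in period $j$, that period alone costs $j$. Otherwise $j\ge4$ and $z$ also bought in period $j-2$, so $C_j(z)=C_{j-2}(z)+2\ge j$.

If $N\ge2$ and $s_N(z)=s_N(x)$, then $z$ buys in period $2\lfloor N/2\rfloor$, whence $C_N(z)\ge C_N(x)$. Efficiency at $N=1$ is immediate from $C_1(x)=0$. Thus $x\in X^e\setminus X^a$.
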